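# THE PULL-IN SINGULARITY AS AN AMPLIFIER: DEFLECTIONS OF TRANSIENT MEMS UNDER A CONTROL BUDGET

Claude

*Autonomous unpublished manuscript*

A state constraint keeps the plate of a microelectromechanical system (MEMS) at a distance $\mu>0$ from the pull-in singularity. We ask whether controls of bounded norm produce deflections that are bounded independently of $\mu$. We consider a clamped plate starting from rest in at most three dimensions, with a smooth boundary, a smooth positive dielectric profile, and a scalar control that may change sign. There is a critical $L^1$ norm of the control. Below it, the gap obeys two-sided pointwise bounds. Above it, the largest deflection is $\mu^{-2+o(1)}$, which is all that the energy estimate permits. For $L^2$ controls above a finite threshold, it is at least $\mu^{-1+o(1)}$. The lower bounds come from pulses of vanishing total cost that press a part of the plate flat against the ground plate and then repel it.

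## 1 INTRODUCTION

This paper concerns the problem

$$
\begin{cases}
y_{tt}+cy_t+dy+\rho\Delta^2y-\eta\Delta y+\dfrac{u(t)a(x)}{(1+y)^2}=0&\text{in }Q=(0,T)\times\Omega,\\
y=\partial_\nu y=0&\text{on }(0,T)\times\partial\Omega,\\
y=y_t=0&\text{in }\{0\}\times\Omega.
\end{cases}\tag{1.1}
$$

Here $1+y$ is the gap between an elastic plate and a rigid ground plate, $a$ describes the dielectric properties, and $u$ is the voltage control. Throughout, $\Omega\subset\mathbb R^n$ with $n\le3$ is a bounded smooth domain, $c,d\ge0$, $\rho,\eta>0$, and $a\in C^\infty(\overline\Omega)$ is strictly positive.

Two ways of excluding pull-in, that is, $y=-1$, are compared in [Clason and Kaltenbacher 2012]. One is a small bound on the norm of $u$. The other is a state constraint $-y\le M_y<1$, which is preferred there because it allows a large stroke. Write $\mu=1-M_y$ for the safety margin. Existence of state constrained minimizers rests on the energy estimate

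$$
\sup_{0\le t\le T}\big(\|y(t)\|_{H^2(\Omega)}+\|y_t(t)\|_{L^2(\Omega)}\big)\le C\mu^{-2}\|u\|_{L^1(0,T)}.\tag{1.2}
$$

This estimate treats the gap as if it were $\mu$ everywhere and at all times. Is the factor $\mu^{-2}$ an artifact, or can a control of fixed size exploit the singularity? To make the question precise, let

$$
\Sigma_p(R,\mu)=\sup\big\{\|y\|_{L^2(Q)}:\ y\text{ solves (1.1)},\ \|u\|_{L^p(0,T)}\le R,\ 1+y\ge\mu\big\}.
$$

Let $R_p$ be the infimum of the $L^p$ norms of the controls that are switched off before pull-in and leave the plate on a course through the ground plate; see (2.6). This number is positive and finite. We prove the following.

(i) If $\|u\|_{L^1}\le R<R_1$, then pull-in does not occur, and (Theorem 3.1)
$$1-R/R_1\le 1+y\le(1-R/R_1)^{-1}.$$

(ii) If $R>R_1$, then $\Sigma_1(R,\mu)=\mu^{-2+o(1)}$ as $\mu\to0$ (Corollary 4.8).

(iii) If $1\le p\le2$ and $R>R_p$, then $\Sigma_p(R,\mu)\ge\mu^{-\frac{p+1}{2p-1}+o(1)}$ (Theorem 4.7).

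In particular, the $L^2$ penalty in the control problem of Clason and Kaltenbacher gives no bound on the state that is uniform in $M_y$. For $p>1$ we do not prove that the threshold or the exponent in (iii) is optimal.

As in that control problem, $u$ may change sign. In the usual physical derivation, $u$ is proportional to the square of the voltage. On an interval or a disk, the resulting restriction $u\ge0$ does bound a weighted $L^1$ norm of the state (Proposition 3.2).

Well-posedness for small controls is shown in [Cassani et al. 2009] and [Clason and Kaltenbacher 2012, Theorem 2.4]. The fixed point argument in the latter covers deflections up to $1/3$, whereas (i) covers the largest possible $L^1$ ball of voltage controls. For constant voltage, global existence and touchdown are studied in [Laurençot and Walker 2014], convergence to equilibrium in [Wu and Zhang 2026], and touchdown profiles of related models in [Lindsay and Lega 2012; Gimperlein et al. 2022]. For bilinear systems with a bounded control operator and a globally Lipschitz nonlinearity, bounded controls give bounded states. This underlies the obstructions to controllability in [Ball et al. 1982; Chambrion and Thomann 2019]. We know of no earlier result on $\Sigma_p$ beyond (1.2) and the bounds for small controls.

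The idea behind (iii) is as follows. A point mass at height $\varepsilon$ obeying $r''=-u/r^2$ can be given a speed of order $1/\varepsilon$ by a pulse of unit $L^2$ norm. This resembles the Oberth effect in astronautics [Oberth 1929]. A plate, however, typically approaches the ground in the shape $\varepsilon+|x|^2$. Only a set of diameter $\sqrt\varepsilon$ is then accelerated, and its motion disperses in a time of order $\varepsilon$, too soon to produce a large deflection. We therefore first flatten the plate on a set of diameter $\varepsilon^{o(1)}$. The key observation is that a repulsive pulse acts on the gap like a step of Newton's iteration for the cube root.

Repeated focusing of an ensemble by timed pulses was proposed for quantum rotors in [Averbukh and Arvieu 2001]. Approximating a dispersive equation by an ODE on short intervals is familiar from [Christ et al. 2003].

Section 2 collects facts about the state equation. Section 3 treats control constraints below the critical size. Section 4 constructs large deflections under state constraints.

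## 2 STATE EQUATION

Let $A=\rho\Delta^2-\eta\Delta+d$ with domain $H^4(\Omega)\cap H_0^2(\Omega)$, and set

$$
L=\partial_t^2+c\partial_t+A,\qquad D^\infty=\bigcap_kD(A^k)\subset C^\infty(\overline\Omega).
$$

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $E[z]=\|z\|_{H^2}+\|z_t\|$. Solutions are understood in $C([0,T];H_0^2)\cap C^1([0,T];L^2)$. Expansion in eigenfunctions of $A$ gives

$$
E[z](t)\le CE[z](0)+C\int_0^t\|Lz\|\,ds\tag{2.1}
$$

and, if $Lz=f_1+f_2$,

$$
\|z(t)\|\le C\big(\|z(0)\|+\|z_t(0)\|\big)+\int_0^t(t-s)\|f_1\|\,ds+C\int_0^t\|f_2\|_{H^{-2}}\,ds.\tag{2.2}
$$

The constant in front of the first integral in (2.2) is one, which will matter later. Since $n\le3$, we also have Agmon's inequality

$$
\|v\|_\infty\le C\|v\|^{1/4}\|v\|_{H^2}^{3/4}.\tag{2.3}
$$

For $\psi\in C_c^\infty(\Omega)$, the commutator has the form $[A,\psi^2]z=8\rho\Delta(\psi\nabla\psi\cdot\nabla z)+Bz$. Here $B$ has order two and smooth coefficients supported in $W=\operatorname{supp}\psi$. Applying (2.2) to $\psi^2z$ therefore yields

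$$
\begin{aligned}
\|\psi^2z(t)\|\le{}& C\big(\|\psi^2z(0)\|+\|\psi^2z_t(0)\|\big)+\int_0^t(t-s)\|\psi^2Lz\|\,ds\\
&+C\int_0^t\big(\|\psi\nabla z\|+\|z\|_{L^2(W)}\big)\,ds.
\end{aligned}\tag{2.4}
$$

**Lemma 2.1.** *Let $G\Subset G_1\Subset\Omega$ be open. Suppose that $E[z]\le M$ and that $z(0)$, $z_t(0)$ and $Lz$ vanish on $G_1$. Then*

$$
\|z(t)\|_{L^2(G_1)}\le Mt,\qquad\|z(t)\|_{L^2(G)}\le CMt^2,\qquad\|z(t)\|_{L^\infty(G)}\le CM\sqrt t.
$$

*Proof.* The first bound follows by integrating $z_t$. Take $\psi\in C_c^\infty(G_1)$ equal to one on $G$, and let $Z(t)=\sup_{s\le t}\|\psi^2z(s)\|$. Integration by parts gives $\|\psi\nabla z\|^2\le C(MZ+M^2t^2)$. By (2.4), $Z\le Ct\sqrt{MZ}+CMt^2$, so $Z\le CMt^2$. The last bound is (2.3) for $\psi^2z$. □

We call $u\in L^1$ *safe on* $[0,s]$ if (1.1) has a solution with $y>-1$ on $[0,s]\times\overline\Omega$. By (2.1) and the contraction principle, a unique solution exists locally, and it continues as long as $1+y$ stays bounded away from zero. By Gronwall's inequality, the safe controls form an open subset of $L^1(0,s)$ on which the state depends continuously on $u$.

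Let $K(t)v$ be the solution of $Lz=0$ with data $(0,v)$. If $u$ is safe on $[0,s]$, we define the *coasting state*

$$
y^s(t)=-\int_0^{\min\{s,t\}}u(\sigma)K(t-\sigma)\frac{a}{(1+y(\sigma))^2}\,d\sigma,\qquad0\le t\le T.\tag{2.5}
$$

It equals $y$ up to time $s$ and then moves freely, ignoring the ground plate. The thresholds from the introduction are

$$
R_p=\inf\Big\{\|u\|_{L^p(0,s)}:\ 0<s<T,\ u\text{ safe on }[0,s],\ \min_{\overline Q}y^s<-1\Big\}.\tag{2.6}
$$

**Lemma 2.2.** *Let $u$ be safe on $[0,s]$ with $0\le s<T$, and let $I\in\mathbb R$. Continue $u$ by the constant $I/\tau$ on $(s,s+\tau)$. For small $\tau$, this control is safe on $[0,s+\tau]$. As $\tau\to0$, its coasting state at any time $t>s$ converges uniformly to*

$$
y^s(t)-I\,K(t-s)\frac{a}{(1+y(s))^2}.
$$

*Proof.* By (2.1)–(2.3), $\|K(t)v\|_\infty\le Ct^{1/4}\|v\|$. During the pulse, the state therefore differs from $y^s$ by $O(\tau^{1/4})$ as long as the gap exceeds $\frac12\min(1+y(s))$. Hence the pulse is safe for small $\tau$, and the state during the pulse tends uniformly to $y(s)$. Now pass to the limit in (2.5). □

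**Corollary 2.3.** *For $1\le p\le2$ we have $0<R_p<\infty$.*

*Proof.* By (2.1) and continuity, controls of small $L^1$ norm give $|y^s|\le1/2$. Thus $R_p>0$. For small $t>0$ we have $(K(t)a,a)_{L^2}=t\|a\|^2+o(t)>0$, so $K(t)a$ is positive somewhere. Lemma 2.2 with $s=0$ and $I$ large shows that $R_p<\infty$. □

## 3 DEFLECTIONS UNDER CONTROL CONSTRAINTS

By definition, every $L^1$ ball of radius larger than $R_1$ contains a control that causes pull-in. To treat smaller balls, we use that the unspent part of the budget can be released as an impulse at any time.

**Theorem 3.1.** *If $\|u\|_{L^1(0,T)}<R_1$, then $u$ is safe on $[0,T]$, and for all $(t,x)\in\overline Q$,*

$$
1-\frac1{R_1}\int_0^t|u|\,ds\ \le\ 1+y(t,x)\ \le\ \Big(1-\frac1{R_1}\int_0^t|u|\,ds\Big)^{-1}.
$$

*Proof.* Fix $x$ and a time $t$ such that $u$ is safe on $[0,t]$. For $0\le s\le t$, put

$$
b(s)=R_1-\int_0^s|u|\,d\sigma,\qquad g(s)=1+y^s(t,x),\qquad k(s)=\Big[K(t-s)\frac a{(1+y(s))^2}\Big](x).
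$$

If $s<t$ and $|I|<b(s)$, the controls in Lemma 2.2 have norm less than $R_1$. Their coasting states are therefore at least $-1$, and in the limit $g(s)-Ik(s)\ge0$. Both signs of $I$ are allowed, so $b|k|\le g$.

By (2.5), $g'=-uk$, and hence $|g'|\le-(b'/b)g$. It follows that $g/b$ is nondecreasing and $gb$ is nonincreasing. Since $g(0)=1$ and $g(t)=1+y(t,x)$, this proves both inequalities. The lower one allows the solution to be continued to time $T$. □

The next bound is an instance of the eigenfunction method. Its hypothesis holds on an interval and on a disk [Laurençot and Walker 2014, Lemma 2.2].

**Proposition 3.2.** *Suppose that $A$ has an eigenfunction $\phi\ge0$. If $u\ge0$ is safe on $[0,T]$, then $\int_\Omega|y(t)|\phi\,dx\le3\int_\Omega\phi\,dx$ for all $t$.*

*Proof.* Write $K(t)\phi=k(t)\phi$ and $w(t)=\int_\Omega y(t)\phi\,dx$, both extended by zero to $t<0$. Then $w=-k*f$ with $f\ge0$, and $w\ge-\int\phi$. If this mode is critically damped or overdamped, then $k\ge0$ and $w\le0$. Otherwise, let $t_*$ be its half period. Then $k(t)+e^{-ct_*/2}k(t-t_*)\ge0$, so

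$$
w(t)\le-e^{-ct_*/2}w(t-t_*)\le\int_\Omega\phi\,dx.
$$

Finally, $|y|\le y+2$. □

## 4 DEFLECTIONS UNDER STATE CONSTRAINTS

Fix $1\le p\le2$, $R>R_p$, an integer $m\ge1$, and $\theta\in[\frac12,1)$ with $\theta p\le1$. For a small parameter $\lambda>0$, set

$$
\varepsilon_j=\lambda^{12+j},\qquad\tau_j=\lambda^{-2}\varepsilon_j^2,\qquad\varepsilon=\varepsilon_m,\qquad\ell=\lambda^7.\tag{4.1}
$$

All statements below hold for sufficiently small $\lambda$. The constants in $\lesssim$ and $\asymp$ may depend on everything that has been fixed, including $m$ and $\theta$, but not on $\lambda$, $t$ or $x$.

For a weight $w\ge0$, we write $f\in\mathcal S(w)$ if

$$
|\partial_x^\beta f|\le C_\beta\,w\,\ell^{-|\beta|}\quad\text{pointwise, for every multi-index }\beta.
$$

Weights are never differentiated. Products of functions correspond to products of weights. If $f\in\mathcal S(w)$ and $f\gtrsim w>0$, then $1/f\in\mathcal S(1/w)$.

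### 4.1 APPROACH AND APPROXIMATION

By (2.6) and continuous dependence, there are $s<T$ and a safe control $u_0\in C_c^\infty(0,s)$ with $\|u_0\|_{L^p}<R$ whose coasting state $Y$ falls below $-1$. Differentiating the equation in time shows that $Y$ is smooth with values in $H^2_0$. Since $AY=-Y_{tt}-cY_t$ after time $s$, we obtain $Y\in C^\infty([s,T];D^\infty)$.

Choose open sets $G\Subset G_1\Subset G_2\Subset\Omega$ such that $1+Y\ge1/2$ outside $G$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $G_2$.

Let $H=a^{-1/3}(1+Y)$. Let $t_0>s$ be the first time at which $\min_xH=\varepsilon_0$, and let $x_0\in G$ be a minimum point. The time $t_0$ stays bounded away from $T$ as $\lambda\to0$. Up to $t_0$ we use the control $u_0$, extended by zero.

After $t_0$ we first construct an approximate gap $\tilde r$. In it the force is cut off by $\chi$, so that the boundary conditions hold exactly. Section 4.4 removes the cutoff.

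Consider an interval $[0,T_1]$ with $T_1\le\lambda^{15}$, a smooth control $u$, and data with $r^0>0$ and $r^0-1,\,r^1\in D^\infty$. Let $\bar r$ solve the family of ODEs

$$
\bar r_{tt}=-u\chi a/\bar r^2,\qquad\bar r(0)=r^0,\quad\bar r_t(0)=r^1.\tag{4.2}
$$

Given a function $T_0:\overline\Omega\to(0,T_1]$, put

$$
\omega=r^0\Big(1+\frac t{T_0}\Big),\qquad\Gamma=\frac{r^0}{T_0T_1}+\frac{|u|}{\omega^2},\qquad\delta=T_1+T_1^2\ell^{-4}\le2\lambda^2.
$$

**Lemma 4.1.** *Assume that*

$$
\begin{gathered}
r^0\in\mathcal S(r^0),\qquad r^1\in\mathcal S(r^0/T_0),\qquad T_0\lesssim r^0,\\
\bar r\gtrsim\omega\ \text{ for }t\in\operatorname{supp}u,\qquad\int_0^{T_1}|u|\,\omega^{-2}\,dt\lesssim r^0/T_0.
\end{gathered}\tag{4.3}
$$

*Then $\bar r\in\mathcal S(\omega)$. For every $N$ there is $\tilde r\in1+C^\infty([0,T_1];D^\infty)$ with the same initial data such that*

$$
\tilde r-\bar r\in\mathcal S(\delta\omega),\qquad(\tilde r-\bar r)_t\in\mathcal S(\delta r^0/T_0),\qquad g:=L(\tilde r-1)+\frac{u\chi a}{\tilde r^2}\in\mathcal S(\delta^N\Gamma).
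$$

*Proof.* Suppose that $z_{tt}=qz+f$ with $|q|\lesssim|u|\omega^{-3}$. Integrate twice and use $t/\omega\le T_0/r^0$. Gronwall's inequality and the integral condition in (4.3) give

$$
\frac{|z|}\omega+\frac{T_0|z_t|}{r^0}\lesssim\frac1{r^0}\Big(|z(0)|+T_0|z_t(0)|+T_0\int_0^{T_1}|f|\,dt\Big).\tag{4.4}
$$

We have $\int\Gamma\,dt\lesssim r^0/T_0$ and $|\bar r_{tt}|\lesssim\Gamma$. Differentiating (4.2) in $x$ and applying (4.4) inductively yields $\bar r\in\mathcal S(\omega)$ and $\bar r_t\in\mathcal S(r^0/T_0)$. The residual of $\bar r$ is $c\bar r_t+A(\bar r-1)$. It belongs to $\mathcal S(\delta\Gamma)$, because $1\lesssim r^0/T_0\le T_1\Gamma$ and $\omega\le2T_1^2\Gamma$.

Suppose that $\tilde r$ has been found for some $N\ge1$. Solve

$$
z_{tt}=2u\chi a\,\tilde r^{-3}z-g
$$

with zero data. By (4.4) and induction on the number of derivatives, $z\in\mathcal S(\delta^N\omega)$ and $z_t\in\mathcal S(\delta^Nr^0/T_0)$. The residual of $\tilde r+z$ is

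$$
cz_t+Az+u\chi a\,\frac{(3\tilde r+2z)z^2}{\tilde r^3(\tilde r+z)^2}\in\mathcal S(\delta^{N+1}\Gamma).
$$

Near $\partial\Omega$ we have $\chi=0$. There the construction only applies $A$, time derivatives and time integrals to $r^0-1+tr^1$, so it preserves the boundary conditions that define $D^\infty$. □

In every application, $\Gamma\lesssim\varepsilon^{-6}$. We fix $N$, depending only on $m$, so large that

$$
|g|\lesssim\varepsilon^{2m+7}.\tag{4.5}
$$

### 4.2 FLATTENING

For a given function $U$, let $P(\sigma;h,v)$ solve $P''=-U(\sigma)/P^2$ with $P(0)=h$ and $P'(0)=v$. After the support of $U$, we continue $P$ affinely.

**Lemma 4.2.** *There are $\sigma_*\in(0,1)$, $U\in C_c^\infty(0,\sigma_*)$ and $v_*>0$ such that, for $h\ge1/2$ and $|v|\le v_*$,*

$$
P(\sigma;h,v)\ge h/2\ \text{ on }[0,\sigma_*],\qquad\Phi(h):=P(1;h,0)\asymp(h-1)^2/h.
$$

*Proof.* First take a repulsive impulse of size $\alpha_1$ at time $0$ and an attractive impulse of size $\alpha_2/\vartheta$ at time $1-\vartheta$. Then

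$$
\Phi(h)=h+\alpha_1h^{-2}-\alpha_2\big(h+(1-\vartheta)\alpha_1h^{-2}\big)^{-2}.
$$

For $\vartheta=0$ and $(\alpha_1,\alpha_2)=(\frac12,\frac{27}8)$, this is $\Psi-27/(8\Psi^2)$, where

$$
\Psi(h)=h+\frac1{2h^2}=\frac32+\frac{(h-1)^2(2h+1)}{2h^2}.
$$

(The map $\frac23\Psi$ is Newton's iteration for $h^3=1$.) At these parameters, $\Psi-\frac32\le\Phi\le3(\Psi-\frac32)$. The Jacobian of $(\Phi(1),\Phi'(1))$ with respect to $(\alpha_1,\alpha_2)$ is

$$
\begin{pmatrix}3&-4/9\\-6&0\end{pmatrix},
$$

which is invertible.

Now replace the impulses by smooth pulses of width $\vartheta'\ll\vartheta$. After rescaling time within each pulse, this is a regular perturbation in $\vartheta'$. Taking first $\vartheta$ and then $\vartheta'$ small therefore changes $\Phi$ arbitrarily little in $C^2$ with respect to $(h,\alpha_1,\alpha_2)$, uniformly for $h\ge1/2$. By the inverse function theorem, a small change of $(\alpha_1,\alpha_2)$ restores $\Phi(1)=\Phi'(1)=0$. The estimate for $\Phi$ then persists.

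For $v=0$ we have $P\ge h$ until the second pulse, during which $P$ moves by $O(\vartheta'/\vartheta)$. Choose $\sigma_*$ just after this pulse. The claim for small $v$ follows by continuous dependence, which is uniform in $h$. □

Starting from $\bar v_0=0$, define $\sigma_j>\sigma_*$ and $\bar v_{j+1}$ by

$$
P(\sigma_j;1,\bar v_j)=\lambda,\qquad\bar v_{j+1}=\lambda P'(\sigma_j;1,\bar v_j).
$$

The function $P(\cdot\,;1,0)$ crosses zero at $\sigma=1$ with negative slope. Hence these numbers are well defined, with $\sigma_j=1+O(\lambda)$ and $\bar v_j=O(\lambda)$. For $0\le j<m$, set

$$
t_{j+1}=t_j+\sigma_j\tau_j,\qquad u(t)=\frac{\varepsilon_j^3}{\tau_j^2}\,U\Big(\frac{t-t_j}{\tau_j}\Big)\ \text{ on }I_j=[t_j,t_{j+1}].
$$

By (4.1),

$$
\int_{t_0}^{t_m}u^2\,dt=m\lambda^6\|U\|_{L^2}^2.\tag{4.6}
$$

The next lemma shows that each step lowers the smallest gap by the factor $\lambda$, while the spatial scale $\ell$ stays the same.

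**Lemma 4.3.** *Lemma 4.1 applies successively on $I_0,\dots,I_{m-1}$, starting from the data of $1+Y$ at $t_0$ and continuing from the final values of the preceding $\tilde r$. On $I_j$,*

$$
\tilde r\gtrsim\varepsilon_{j+1},\qquad\tilde r\gtrsim\varepsilon_j\ \text{ where }u\ne0,\qquad\tilde r\asymp1\ \text{ and }\ |\partial_t^k\tilde r|\le C_k\tau_j^{-k}\ \text{ outside }G.\tag{4.7}
$$

*The final values $r^0=\tilde r(t_m)$ and $r^1=\tilde r_t(t_m)$ satisfy*

$$
\varepsilon\lesssim r^0\lesssim1,\qquad r^0(x_0)\lesssim\varepsilon,\qquad r^0\in\mathcal S(r^0),\qquad r^1\in\mathcal S(\lambda^2/r^0+\lambda^{-6}).\tag{4.8}
$$

*Proof.* Define

$$
h_j=\frac{\tilde r(t_j)}{\varepsilon_ja^{1/3}},\qquad v_j=\frac{\tau_j\tilde r_t(t_j)}{\varepsilon_ja^{1/3}},\qquad b_j=\lambda+|h_j-1|.
$$

We prove the following by induction. For $j=m$, these statements imply (4.8).

- **(A)** $h_j\ge1-C\lambda$, $b_j(x_0)\lesssim\lambda$ and $\varepsilon_jh_j\lesssim1$. Outside $G$, $\varepsilon_jh_j\gtrsim1$.
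- **(B)** $h_j-1\in\mathcal S(b_j)$ and $v_j-\bar v_j\in\mathcal S(\lambda\min\{b_j,1\})$.
- **(C)** $v_j\in\mathcal S(1/h_j+\lambda^{-8}\varepsilon_j)$.

For $j=0$, (A) holds by the choice of $t_0$. The function $H(t_0)$ is nonnegative, uniformly smooth, and bounded below outside $G$. Taylor's formula therefore gives $|\nabla H(t_0)|\lesssim\sqrt{H(t_0)}$. For $|\beta|\ge1$ it follows that

$$
|\partial^\beta h_0|\lesssim h_0\,\varepsilon_0^{-|\beta|/2}\le\lambda h_0\,\ell^{-|\beta|}\le b_0\,\ell^{-|\beta|}.
$$

Together with $v_0\in\mathcal S(\lambda^{10})$, this proves (B) and (C).

Assume (A)–(C) for some $j<m$, and write $\bar r(t_j+\sigma\tau_j)=\varepsilon_ja^{1/3}\bar P(\sigma)$. Then $\bar P''=-\chi U/\bar P^2$. In $G$ we have $\bar P=P(\cdot\,;h_j,v_j)$. Outside $G$ we have $h_j\gtrsim1/\varepsilon_j$ and $\bar P=h_j+O(1)$. Thus $\bar P\gtrsim h_j$ on $[0,\sigma_*]$, and (4.3) holds with $T_0=T_1=\sigma_j\tau_j$.

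Here $\delta\lesssim\lambda^{-8}\varepsilon_j^2$ and $h_j\lesssim1/\varepsilon_j$. In the units of $\bar P$ and $\bar P'$, the corrections from Lemma 4.1 therefore lie in $\mathcal S(\lambda^{-8}\varepsilon_j)\subset\mathcal S(\lambda^4)$. In particular,

$$
\lambda h_{j+1}-\bar P(\sigma_j)\in\mathcal S(\lambda^{-8}\varepsilon_j),\qquad\lambda^{-1}v_{j+1}-\bar P'(\sigma_j)\in\mathcal S(\lambda^{-8}\varepsilon_j).\tag{4.9}
$$

Lemma 4.1 also gives $\bar P\in\mathcal S(h_j)$, and hence $\bar P'(\sigma_j)-v_j\in\mathcal S(h_j^{-2})$. It follows that

$$
h_{j+1}\in\mathcal S(h_j/\lambda),\qquad v_{j+1}\in\mathcal S(\lambda/h_j+\lambda^{-7}\varepsilon_j).\tag{4.10}
$$

This proves (C) and $\varepsilon_{j+1}h_{j+1}\lesssim1$. For the remaining claims we distinguish two kinds of points.

*Points with $h_j\ge2$.* These include all points outside $G$. By Lemma 4.2, $\bar P(\sigma_j)\asymp h_j$. Thus $b_{j+1}\asymp h_{j+1}\asymp h_j/\lambda$, which gives (A) at these points, and (4.10) gives (B).

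*Points with $h_j<2$.* These include $x_0$. The function $P(\sigma_j;h,\bar v_j)-\Phi(h)-\lambda$ vanishes at $h=1$ and is $O(\lambda)$ with all its derivatives. Hence, for $1/2\le h\le2$,

$$
P(\sigma_j;h,v)=\lambda+(h-1)^2F_0(h)+\lambda(h-1)F_1(h)+(v-\bar v_j)F_2(h,v),
$$

where $F_0\asymp1$ and all derivatives of the $F_i$ are bounded uniformly in $\lambda$. By (B) and (4.9),

$$
h_{j+1}-1-\lambda^{-1}(h_j-1)^2F_0(h_j)\in\mathcal S(b_j).
$$

The quadratic term is nonnegative, and it dominates once $|h_j-1|$ exceeds a large multiple of $\lambda$. Therefore

$$
h_{j+1}\ge1-C\lambda,\qquad b_{j+1}\asymp b_j^2/\lambda,\qquad h_{j+1}-1\in\mathcal S(b_{j+1}).
$$

In particular, $b_{j+1}(x_0)\lesssim\lambda$. Smoothness of $P'$ and (4.9) give $v_{j+1}-\bar v_{j+1}\in\mathcal S(\lambda b_j)$. Since $b_j\lesssim\min\{b_{j+1},1\}$, the induction is complete.

The lower bounds in (4.7) follow because $\bar P\gtrsim h_j$ up to $\sigma_*$, is affine afterwards, and ends above $\lambda/2$, while the corrections are $O(\lambda^4)$. Outside $G$ we have $\tilde r\asymp1$. There, in the variables $\sigma$ and $x/\ell$, every ODE in the proof of Lemma 4.1 has data and coefficients that are bounded with all derivatives. This gives the bounds on $\partial_t^k\tilde r$. □

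### 4.3 LAUNCH

In this phase we measure time from $t_m$. With the data (4.8), set

$$
u(t)=-\lambda(t+\tau_*)^{-\theta}\ \text{ for }0\le t\le T_1=\lambda^{15},\qquad\tau_*=(\varepsilon^3/\lambda)^{1/(2-\theta)},
$$

and let $T_0=\min\{((r^0)^3/\lambda)^{1/(2-\theta)},T_1\}$. Then $\varepsilon^3\le\tau_*\lesssim T_0$, and

$$
\int_0^{T_1}|u|\,dt\lesssim\lambda,\qquad\int_0^{T_1}|u|^p\,dt\lesssim\lambda^p|\log\lambda|.\tag{4.11}
$$

**Lemma 4.4.** *The hypotheses (4.3) hold. Moreover,*

$$
\tilde r\asymp\omega\gtrsim\varepsilon+\lambda^{1/3}\sqrt t\quad\text{in }\Omega,\qquad t^2|u|\,a\,\tilde r^{-3}\le\tfrac49+C\lambda\quad\text{in }G_2.\tag{4.12}
$$

*Proof.* Since $\frac12\le\theta<1$ and $r^0\lesssim1$, we have $T_0\lesssim(r^0)^2/\lambda$. Hence $T_0\le\sqrt{T_0T_1}\lesssim\lambda^7r^0$, and (4.8) gives $r^1\in\mathcal S(\lambda r^0/T_0)$. Next,

$$
\int_0^{T_1}\frac{|u|}{\omega^2}\,dt\le\frac\lambda{(r^0)^2}\int_0^\infty\frac{t^{-\theta}\,dt}{(1+t/T_0)^2}\lesssim\frac{\lambda T_0^{1-\theta}}{(r^0)^2}\le\frac{r^0}{T_0}.
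$$

The function $\bar r$ is convex in $t$, so $\bar r\ge r^0/2$ on $[0,T_0]$. The last estimate then gives $\bar r\asymp r^0$ on that interval.

If $T_0<T_1$, then $(r^0)^3=\lambda T_0^{2-\theta}$ is small, so $x\in G$ and $\chi=1$. Integrating (4.2) and using $\tau_*\lesssim T_0$, we find $\bar r_t(T_0)\gtrsim r^0/T_0$. By convexity, $\bar r\gtrsim\omega$ on $[0,T_1]$. This proves (4.3), and Lemma 4.1 gives $\tilde r=(1+O(\lambda^2))\bar r\asymp\omega$. Furthermore, $\omega\ge r^0\gtrsim\varepsilon$ and

$$
\omega\ge(\lambda T_0^{2-\theta})^{1/3}(t/T_0)^{(2-\theta)/3}\ge\lambda^{1/3}\sqrt t.
$$

For the last claim, let $\xi=r^0/\bar r(t)\lesssim1$. Convexity gives $\bar r(\sigma t)\le(\xi+(1-\xi)\sigma)\bar r(t)$ for $0\le\sigma\le1$. Also, $|u|$ is decreasing and $|tr^1|\lesssim\lambda\bar r(t)$. Taylor's formula and Jensen's inequality yield

$$
1-\xi+C\lambda\ge\frac{t^2|u(t)|a}{\bar r(t)^3}\int_0^1\frac{(1-\sigma)\,d\sigma}{(\xi+(1-\xi)\sigma)^2}\ge\frac{t^2|u(t)|a}{\bar r(t)^3}\cdot\frac9{2(1+2\xi)^2}.
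$$

It remains to note that $(1-\xi)(1+2\xi)^2\le2$ for $\xi\ge0$. □

### 4.4 THE EXACT SOLUTION

Let $r=1+y$ be the exact gap for the control just constructed. The force omitted by the cutoff $\chi$ generates waves that can be much larger than $\varepsilon$. We show that they do not reach $G$ before the plate has begun to rise.

**Lemma 4.5.** *The solution exists up to $t_m$ and satisfies $r\gtrsim\varepsilon$. The data of $r-\tilde r$ at $t_m$ are the sum of two pairs in $H_0^2\times L^2$. The first vanishes on $G_1$ and has norm $O(\lambda)$. The second has norm $O(\varepsilon^7)$.*

*Proof.* On $[t_0,t_m]$, solve

$$
L\zeta=-ua\,\mathbf 1_{\Omega\setminus G}\big[(\tilde r+\zeta)^{-2}-\chi\tilde r^{-2}\big]
$$

with zero data. Since $\tilde r\asymp1$ outside $G$ and $\int|u|\,dt\lesssim\lambda$, the solution exists, and $E[\zeta]\lesssim\lambda$.

The control vanishes near each $t_j$, so we may differentiate this equation in time. We have $\int_{t_0}^{t_{j+1}}|\partial_t^ku|\,dt\le C_k\tau_j^{-k}$. Using (2.1), (4.7), the embedding $H^2\subset L^\infty$ and Gronwall's inequality, induction on $k$ gives

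$$
E[\partial_t^k\zeta]\le C_k\tau_j^{-k}\quad\text{on }[t_0,t_{j+1}].\tag{4.13}
$$

Call a quantity *negligible* if it is $O(\lambda^k)$ for every $k$. We claim that $\|\zeta\|_{H^4(V)}+\|\zeta_t\|_{L^2(V)}$ is negligible, uniformly in time, for every open $V\Subset G_2$.

Suppose that this holds at $t_j$, and write $\tau=\tau_j$. Assume that, for some $\gamma\ge0$,

$$
\sup_{I_j}\|\zeta\|_{L^2(V)}\lesssim\tau^\gamma\quad\text{for all }V\Subset G_2.\tag{4.14}
$$

This is true for $\gamma=0$. Apply the interpolation inequality for time derivatives on subintervals of length $\tau^{3/2}$. With (4.13) and $k$ large, it gives

$$
\|\zeta_t\|_{L^2(V)}+\|\zeta_{tt}\|_{L^2(V)}\lesssim\tau^{-3}\big(\tau^\gamma+\tau^{k/2}\big)\lesssim\tau^{\gamma-3}.
$$

In $G_2$ we have $|L\zeta|\lesssim|u||\zeta|\lesssim\tau^{-1/2}|\zeta|$. Interior elliptic regularity gives $\|\zeta\|_{H^4(V)}\lesssim\tau^{\gamma-3}$, and interpolation gives $\|\zeta\|_{H^1(V)}\lesssim\tau^{\gamma-3/4}$, again for all $V\Subset G_2$. Since $|I_j|\lesssim\tau$, (2.4) now yields (4.14) with $\gamma+\frac14$ in place of $\gamma$. Thus these bounds hold for every $\gamma$, and the claim follows by induction on $j$.

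The residual of $\tilde r+\zeta$ in the equation without cutoff is

$$
g+ua\,\mathbf 1_G\big[(\tilde r+\zeta)^{-2}-\tilde r^{-2}\big].
$$

By (4.5) and the claim, it is $O(\varepsilon^{2m+7})$. Let $z=r-\tilde r-\zeta$, which has zero data at $t_0$. As long as $\|z\|_\infty\le\varepsilon^2$, (4.7) gives

$$
\|Lz\|\lesssim\tau_j^{-2}\|z\|+\varepsilon^{2m+7}\quad\text{on }I_j.
$$

By (2.2) and Gronwall's inequality, $\|z\|\lesssim E[z](t_j)+\varepsilon^{2m+7}$ on $I_j$. Then (2.1) gives

$$
\sup_{I_j}E[z]\lesssim\tau_j^{-1}\big(E[z](t_j)+\varepsilon^{2m+7}\big).
$$

Since $\tau_j\ge\varepsilon^2$, we obtain $E[z]\lesssim\varepsilon^7$. The bound $\|z\|_\infty\le\varepsilon^2$ therefore persists up to $t_m$, and $r\gtrsim\varepsilon$.

Finally, take $\psi\in C_c^\infty(G_2)$ equal to one on $G_1$. The two required pairs are the data of $(1-\psi)\zeta$ and of $\psi\zeta+z$. □

**Lemma 4.6.** *The solution exists throughout the launch, and $|r-\tilde r|\lesssim\lambda^{2/3}\tilde r$ there.*

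*Proof.* Measure time from $t_m$, and let $z=r-\tilde r$. We work on an interval on which $|z|\le\tilde r/100$. By Lemma 4.5, this inequality is strict at $t=0$. On this interval,

$$
Lz=qz+f-g,
$$

where $q=0$ outside $G_1$, $f=0$ on $G_1$, $|f|\lesssim|u|$, and $|q|\le2|u|a/(0.99\,\tilde r)^3$. By (4.12) and $\frac89<0.99^3$,

$$
|q|\le t^{-2}\ \text{ and }\ |q|\lesssim\varepsilon^{-6}\ \text{ in }G_1,\qquad|q|\lesssim t^{-1}\ \text{ in }G_1\setminus G.\tag{4.15}
$$

Split $z=z_1+z_2+z_3$ as follows:

- $z_1$ has the first pair of data from Lemma 4.5 and source $f$;
- $z_2$ has the second pair and source $-g$;
- $z_3$ has zero data and source $qz$.

By (2.1), (4.5) and (4.11), $E[z_1]\lesssim\lambda$ and $E[z_2]\lesssim\varepsilon^7$. Lemma 2.1 applies to $z_1$. Together with (4.15), it gives $\|q(z_1+z_2)\|\lesssim\lambda$.

The number $Z=\sup t^{-2}\|z_3(t)\|$ is finite because $q$ is bounded. By (2.2) and (4.15),

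$$
\|z_3(t)\|\le\int_0^t(t-s)(C\lambda+Z)\,ds=\tfrac12t^2(C\lambda+Z).
$$

Hence $Z\lesssim\lambda$. It follows that $\|qz\|\lesssim\lambda$, and (2.1) gives $\|z_3(t)\|_\infty\lesssim\lambda t$.

In $G$, Lemma 2.1 and (4.12) now yield

$$
|z|\lesssim\lambda\sqrt t+\varepsilon^7\lesssim\lambda^{2/3}\tilde r.
$$

Outside $G$ we have $|z|\lesssim\lambda$ and $\tilde r\gtrsim1$. This improves the assumed bound, which therefore holds up to $T_1$. □

**Theorem 4.7.** *Let $1\le p\le2$, $R>R_p$ and $0<\kappa<\frac{p+1}{2p-1}$. For every sufficiently small $\mu>0$, there is a control $u\in L^\infty(0,T)$ such that*

$$
\|u\|_{L^p(0,T)}\le R,\qquad1+y\ge\mu\ \text{ in }\overline Q,\qquad\int_Qy\,dx\,dt\ge\mu^{-\kappa}.
$$

*Proof.* Choose $\theta\in[\frac12,1)$ with $\theta p\le1$ and

$$
\kappa':=\frac{1+\theta}{2-\theta}>\kappa.
$$

For $p>1$ take $\theta=1/p$, and for $p=1$ take $\theta$ close to one. Then choose $m$ with $52/(12+m)<\kappa'-\kappa$.

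By (4.6) and (4.11), flattening and launch add $o(1)$ to the norm of $u_0$. For small $\lambda$, the total norm is therefore less than $R$, and the launch ends before $T$. The plate starts at rest and the equation is autonomous, so we may delay the whole control until the launch ends exactly at $T$. By Lemmas 4.4–4.6, $1+y\ge c_0\varepsilon$ in $\overline Q$, with $c_0>0$ independent of $\lambda$.

By (4.8), $|\nabla\log r^0|\lesssim1/\ell$. Thus $r^0\asymp\varepsilon$ on the ball of radius $\ell$ about $x_0$. On this ball, at time $t$ after the start of the launch,

$$
r\gtrsim\varepsilon t/\tau_*\ge\lambda\varepsilon^{-\kappa'}t.
$$

Since $r>0$ everywhere and $n\le3$,

$$
|Q|+\int_Qy\,dx\,dt\gtrsim\ell^nT_1^2\lambda\,\varepsilon^{-\kappa'}\ge\lambda^{52}\varepsilon^{-\kappa'}=\varepsilon^{-\kappa'+52/(12+m)}.
$$

Given $\mu$, choose $\lambda$ such that $c_0\varepsilon=\mu$. □

The large deflection occurs near the final time, on a cylinder whose radius and duration are arbitrarily small powers of $\mu$. We make no claim about the motion after $T$. Combining Theorem 4.7 with (1.2) gives the exact exponent for $p=1$.

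**Corollary 4.8.** *For every $R>R_1$,*

$$
\lim_{\mu\to0}\frac{\log\Sigma_1(R,\mu)}{\log(1/\mu)}=2.
$$

*The same holds if $y$ is measured in $L^q(Q)$ for any $1\le q\le\infty$, or in the energy norm.*

The effect also occurs for optimal controls. Consider the state constrained problem

$$
\min\ \tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(0,T)}^2\quad\text{subject to (1.1) and }-y\le M_y.\tag{4.16}
$$

It has a global minimizer for every $y_d\in L^2(Q)$, $\alpha>0$ and $0<M_y<1$ [Clason and Kaltenbacher 2012, Theorem 4.1].

**Corollary 4.9.** *Let $\alpha>0$, $R>R_2$ and $0<\kappa<1$. For every $M_y$ sufficiently close to one, there is a target $y_d$ such that all global minimizers of (4.16) satisfy*

$$
\|u^*\|_{L^2(0,T)}\le R,\qquad\|y^*\|_{L^2(Q)}\ge(1-M_y)^{-\kappa}.
$$

*Proof.* Let $y_d$ be the state from Theorem 4.7 for $p=2$, $\mu=1-M_y$ and an exponent in $(\kappa,1)$. The optimal value is then at most $\alpha R^2/2$. Hence $\|u^*\|_{L^2}\le R$ and $\|y^*-y_d\|_{L^2(Q)}\le\sqrt\alpha R$. □

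## 5 CONCLUSIONS

For sign-changing voltage controls measured in $L^1$, a single number separates two regimes. Below $R_1$, the control constraint alone keeps the gap between two positive constants. Above $R_1$, the attainable deflection is governed by the safety margin, and the exponent in the energy estimate (1.2) cannot be improved. The same construction shows that an $L^2$ penalty does not bound the state uniformly as $M_y\to1$.

Some questions remain open. We have not treated the critical budget $R=R_1$. For $L^2$ controls, our results place the onset of unbounded deflections between $R_1/\sqrt T$ and $R_2$, and the growth exponent above $R_2$ between $1$ and $2$. The construction also needs rapid variation in time, so it does not apply to control by the dielectric profile alone.

## REFERENCES

Averbukh, I. Sh. and Arvieu, R. (2001). *Angular focusing, squeezing, and rainbow formation in a strongly driven quantum rotor*. Phys. Rev. Lett. 87, 163601.

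Ball, J. M., Marsden, J. E., and Slemrod, M. (1982). *Controllability for distributed bilinear systems*. SIAM J. Control Optim. 20, pp. 575–597.

Cassani, D., Kaltenbacher, B., and Lorenzi, A. (2009). *Direct and inverse problems related to MEMS devices*. Inverse Problems 25, 105002.

Chambrion, T. and Thomann, L. (2019). *A topological obstruction to the controllability of nonlinear wave equations with bilinear control term*. SIAM J. Control Optim. 57. arXiv:1809.07107.

Christ, M., Colliander, J., and Tao, T. (2003). *Ill-posedness for nonlinear Schrödinger and wave equations*. arXiv:math/0311048.

Clason, C. and Kaltenbacher, B. (2012). *Optimal control of a singular PDE modeling transient MEMS with control or state constraints*. SFB-Report 2012–017, Graz.

Gimperlein, H., He, R., and Lacey, A. A. (2022). *Quenching for a semi-linear wave equation for MEMS*. arXiv:2210.14821.

Laurençot, Ph. and Walker, Ch. (2014). *A fourth-order model for MEMS with clamped boundary conditions*. Proc. London Math. Soc. 109. arXiv:1304.2296.

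Lindsay, A. E. and Lega, J. (2012). *Multiple quenching solutions of a fourth order parabolic PDE with a singular nonlinearity modeling a MEMS capacitor*. SIAM J. Appl. Math. 72. arXiv:1105.0118.

Oberth, H. (1929). *Wege zur Raumschiffahrt*. Oldenbourg, Munich.

Wu, W. and Zhang, Y. (2026). *Asymptotic behaviors of global solutions to fourth-order parabolic and hyperbolic equations with Dirichlet boundary conditions*. arXiv:2603.07042.
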